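# The Price of Early Stopping in Anisotropic Gradient Flow: Sharp Limits of the Transient BBP Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear student is trained by gradient flow on anisotropic inputs, a rank-one teacher can appear as an outlier of the symmetrized weight matrix for a limited time only. Coeurdoux, Ferré and Bouchaud introduced this transient Baik–Ben Arous–Péché (BBP) transition as a model of early stopping. We determine how close the best stopping time comes to the information-theoretic detection threshold, in the worst case over input spectra. We assume Gaussian label noise, a uniformly random teacher direction, a sample ratio $\gamma\ge1$ and a GOE initialization of scale $s$. The covariance has finitely many distinct eigenvalues in $[1/\kappa,1]$, and the dimension tends to infinity before $\kappa$ does. The worst ratio of the two thresholds grows like $\kappa^{1/8}$ if $\gamma s^2\le\eta_*\approx0.065$, and like $\kappa^{1/4}$ otherwise. We find the exact leading constant in both regimes. At convergence the worst ratio is of order $\kappa^{1/2}$, so early stopping removes only part of the cost of anisotropy. The remaining loss is caused by the shape of the gradient-flow filter: for the best positive spectral filter, the worst ratio over all such spectra and all $\kappa$ is exactly $3^{1/4}$.

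## 1 Introduction

An isolated eigenvalue in a trained weight matrix is commonly read as a sign that something has been learned. Coeurdoux, Ferré and Bouchaud [1] studied this in a linear teacher–student model. They computed the signal strength $\theta_c(t)$ above which the symmetrized weights have an outlier at time $t$. For anisotropic inputs they found that $\theta_c$ can be much smaller at intermediate times than at convergence, so that stopping early reveals teachers which the least-squares solution hides.

This paper asks how far that gain can go. We compare $\inf_t\theta_c(t)$ with the threshold $\theta_{\rm IT}$ below which no test on the training set detects the teacher, and we call their ratio the *price*. If the price is large, there is a wide range of teachers that are easy to find in the data but never produce an outlier above the bulk.

One might expect a bounded price, since for Bayes risk under an isotropic prior, optimally stopped gradient flow is within a constant factor of optimally tuned ridge regression [2]. Outliers behave differently. In the model of Section 2, with covariance eigenvalues in $[1/\kappa,1]$, the worst cases as $\kappa\to\infty$ are as follows.

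| Weight matrix | Worst-case price |
|---|---|
| Gradient flow at convergence | order $\kappa^{1/2}$ |
| Best stopping time, $\gamma s^2>\eta_*$ | order $\kappa^{1/4}$ |
| Best stopping time, $\gamma s^2\le\eta_*$ | order $\kappa^{1/8}$ |
| Best positive spectral filter | tends to $3^{1/4}$ |

The mechanism is a resonance. At each time, the noise in the weights is largest along the input directions with one particular eigenvalue. Directions in a narrow band around this eigenvalue control the spectral edge, and their share of the signal is strongly amplified. Training sweeps the band across the spectrum but never adds up the contributions of different bands. A large initialization prevents the fastest directions from resonating.

**Contributions.** In this setting we (a) reduce the edge of the Dyson equation, for any number of blocks, to a few scalar relations; (b) bound the price for every spectrum and construct spectra that asymptotically attain the bound, including its constant; (c) locate the initialization scale at which the exponent jumps; (d) show that below this scale the worst price with $K$ blocks is of order $\min(K^{1/4},\kappa^{1/8})$, so that two blocks cannot display the loss there; and (e) find the minimax price over positive spectral filters. For zero initialization we also compute the exponent of the limiting threshold formula for power-law spectra.

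**Related works.** The BBP transition is named after [3]. The model, the two-block Dyson equation and the rank-two outlier condition are from [1]. That paper treats broader spectra numerically and makes no comparison with $\theta_{\rm IT}$. Later work finds a transient transition as a function of the step size [4], and decides when early stopping improves the test error of kernel gradient flow [5]. BBP thresholds for product variance profiles are derived in [6].

The fundamental limits of spiked models with block-dependent noise are established in [7, 8], and [8] shows that plain PCA can be strictly suboptimal. An optimal spectral method was proposed in [9] and analyzed in [10, 11]. Our benchmark $\theta_{\rm IT}$ is a special case of this theory and is not new. The filter in Section 4.4 has the functional form of the optimal weights for heteroscedastic PCA found by Hong, Yang, Fessler and Balzano [12]. The domain in Lemma 13 is the one Biane used for free convolution with a semicircle [13]. To our knowledge, the size of the gap along a training trajectory has not been determined before.

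## 2 Model and Setup

### 2.1 Student, teacher and dynamics

We use the model of [1], with an arbitrary number of blocks and an adjustable initialization scale. The inputs $X\in\mathbb R^{N\times M}$ are deterministic, $M/N\to\gamma\ge1$, and $\Sigma=XX^\top$. The targets are
$$Y=\theta\,vv^\top X+Z .$$
Gradient flow on $\frac12\|AX-Y\|_F^2$ started from $sW$ gives
$$A_t=sWe^{-t\Sigma}+YX^\top\Sigma^{-1}(I-e^{-t\Sigma}),\qquad S_t=A_t+A_t^\top .$$

### 2.2 Distributional assumptions

The vector $v$ is uniform on the unit sphere. The entries of $Z$ are i.i.d. $\mathcal N(0,1/M)$, and $W$ is a GOE matrix with off-diagonal variance $1/N$. These three objects are independent. We set
$$\eta=\gamma s^2\ge0 .$$
The choice made in [1] is $s=1$.

The matrix $\Sigma$ has $K$ distinct eigenvalues $\mu_j\in(0,1]$, with limiting proportions $\alpha_j>0$. We call $\nu=\sum_j\alpha_j\delta_{\mu_j}$ a *spectrum* and write $\langle\cdot\rangle$ for the average under $\nu$. The limit $N\to\infty$ is always taken first, with $\nu$ and $t$ fixed.

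The letters $c,C$ denote positive constants that may depend on $\eta$ and on fixed auxiliary parameters. The symbol $\asymp$ means equality up to such constants.

### 2.3 The detection threshold of the data

Define
$$\tau_{\rm IT}=\langle\mu\rangle+\langle\mu^2\rangle^{1/2},\qquad \theta_{\rm IT}=(\gamma\tau_{\rm IT})^{-1/2}. \tag{1}$$

**Proposition 1 (Benchmark).** *If $\theta<\theta_{\rm IT}$, no test based on $(X,Y)$ distinguishes $\theta$ from $0$ with vanishing error probabilities. If $\theta>\theta_{\rm IT}$, a polynomial-time spectral test does.*

Appendix A derives this from known arguments.

## 3 The spectral edge via the $K\times K$ Dyson equation

### 3.1 The outlier threshold

At time $t>0$ we use the variables
$$u=t\mu,\qquad \omega=\eta/t,\qquad f(u)=1-e^{-u},\qquad g(u)=f(u)^2/u .$$
Note that $0\le g\le f\le\min(u,1)$. In the eigenbasis of $\Sigma$, the noise part of $\sqrt{\gamma/t}\,S_t$ is a Wigner-type matrix with variance profile
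$$\sigma_{jl}=\omega(2-f_j-f_l)^2+g_j+g_l . \tag{2}$$
Its block Stieltjes transforms solve $1/m_j(z)=z-\sum_l\alpha_l\sigma_{jl}m_l(z)$ [14]. We write $m_j$ for their values at the upper edge $L_+$ of the limiting spectrum.

The determinant computation of [1, Appendix C] does not depend on the number of blocks. Combined with the local law of [14], it shows that the largest eigenvalue of $S_t$ separates from the edge exactly when $\theta>\theta_c(t)=(\gamma\tau(t))^{-1/2}$, where
$$\sqrt{t\,\tau(t)}=\langle fm\rangle+\sqrt{\langle m\rangle\langle f^2m\rangle}. \tag{3}$$
We define
$$\tau_\nu=\sup_{t>0}\tau(t),\qquad P(\nu)=\frac{\inf_t\theta_c(t)}{\theta_{\rm IT}}=\Big(\frac{\tau_{\rm IT}}{\tau_\nu}\Big)^{1/2}. \tag{4}$$
The price $P$ depends on $\gamma$ and $s$ only through $\eta$. By Proposition 1 it is at least one.

### 3.2 Scalar relations at the edge

Set
$$r=\langle m\rangle m,\qquad R=\langle r\rangle,\qquad \beta=\frac{\langle fr\rangle}{R},\qquad d=f-\beta,\qquad G=\langle f^2r\rangle,$$
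and let $k(u)=\omega(2-\beta-f(u))^2+g(u)$.

**Proposition 2 (Edge relations).** *There is a number $\zeta$ such that*
$$1/r=\zeta-k>0\ \text{ on every atom},\qquad \sqrt{t\,\tau(t)}=\sqrt G+\beta\sqrt R . \tag{5}$$
*The number $\Delta=3-R\,[2\zeta-4\omega(1-\beta)^2]$ lies in $[0,3)$. Every function $\xi$ with $\langle\xi\rangle=0$ satisfies*
$$(4-\Delta)\langle r\xi\rangle^2+2\omega R\Delta\langle dr\xi\rangle^2\le\Delta R^2\langle\xi^2\rangle . \tag{6}$$
*In the other direction,*
$$\Delta R^2\le(4-\Delta)\operatorname{Var}r+2\omega R\Delta\langle d^2r^2\rangle . \tag{7}$$
*Finally,*
$$\langle r^2\rangle\le4R^2,\qquad \alpha_jr_j^2\sigma_{jj}\le R,\qquad \zeta\le8\omega+3 . \tag{8}$$

### 3.3 A closed form without initialization noise

A *positive filter* is a function $\varphi>0$. It defines the weight matrix $A=YX^\top\Sigma^{-1}\varphi(\Sigma)$. Least squares corresponds to $\varphi=1$, and gradient flow with $s=0$ to $\varphi(\mu)=f(t\mu)$. We write $(\gamma\tau_\varphi)^{-1/2}$ for the outlier threshold of $A+A^\top$.

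**Corollary 3 (Closed form).** *Let $g=\varphi^2/\mu$ and $y=g/(\zeta-g)$, where $\zeta>\max g$ is the unique solution of*
$$\langle y^2\rangle\,(3+2\langle y\rangle)=1 . \tag{9}$$
*Then*
$$\sqrt{\tau_\varphi}=\sqrt{\langle\mu y\rangle}+\frac{\langle\sqrt{\mu y(1+y)}\rangle}{\sqrt{1+\langle y\rangle}} . \tag{10}$$
*The least-squares value $\tau_{\rm LS}$ satisfies $2\mu_{\min}\le\tau_{\rm LS}\le6\mu_{\min}$. For every $\eta$, $\tau(t)\to\tau_{\rm LS}$ as $t\to\infty$.*

Both results are proved in Appendix B.

**Remark (Convergence).** For a spectrum in $[1/\kappa,1]$ we have $\tau_{\rm IT}\le2$, so the price at convergence is at most $\sqrt\kappa$. For two equal blocks at $1/\kappa$ and $1$ it is at least $\sqrt{\kappa/6}$.

## 4 The price of the transient BBP transition

### 4.1 Resonant times

The noise variance between a direction with $t\mu=u$ and an untrained direction is
$$H_\omega(u)=\omega(2-f(u))^2+g(u).$$
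Between two untrained directions it is $4\omega$. The ratio $2$ between these variances turns out to be critical.

**Lemma 4 (The noise peak).** *For $\omega\ge1/4$, $H_\omega$ is strictly decreasing. For $0\le\omega<1/4$, it increases up to a nondegenerate maximum $h_\omega=H_\omega(u_\omega)$ and then decreases. The margin $\Lambda_\omega=h_\omega-8\omega$ has derivative in $[-8,-4]$ and a unique zero $\omega_*$. The map $\omega\mapsto\omega u_\omega$ is an increasing diffeomorphism from $[0,\omega_*]$ onto an interval $[0,\eta_*]$.*

The proof is in Appendix C. Numerically $u_{\omega_*}\approx1.00$, and both $\omega_*$ and $\eta_*$ are close to $0.0652$.

For $\mu>0$ with $\eta\mu\le\eta_*$, let $\omega(\mu)\in[0,\omega_*]$ solve $\omega u_\omega=\eta\mu$. The *resonant time* of $\mu$ is $T(\mu)=u_{\omega(\mu)}/\mu$. At that time $\eta/t=\omega(\mu)$, and $\mu$ sits at the peak.

For $\omega<\omega_*$, put $R_\omega=1/(h_\omega-4\omega)$ and $\Delta_\omega=\Lambda_\omega R_\omega$, and define
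$$b_\omega=-\tfrac12u_\omega^2H_\omega''(u_\omega),\qquad V_\omega=\frac{\Delta_\omega R_\omega^2}{4-\Delta_\omega+2\omega R_\omega\Delta_\omega f(u_\omega)^2},\qquad D_\omega=\frac1\pi\sqrt{\frac{b_\omega}{2V_\omega\, g(u_\omega)^3}} . \tag{11}$$
Let $\varrho(\mu)=D_{\omega(\mu)}\,\mu^{-5/2}$ and $t_*=\eta/\omega_*$. The constants in our main result are
$$B(\eta)=\int_0^1\mu^2\varrho(\mu)\,d\mu\quad(\eta\le\eta_*),\qquad \widetilde B(\eta)=\eta\,\frac{8-(1+e^{-t_*})^2}{(1-e^{-t_*})^2}-1\quad(\eta>\eta_*).$$
The first is finite, including at $\eta=\eta_*$, because $D_\omega\asymp\Lambda_\omega^{-1/2}$. The second equals $t_*[8\omega_*-H_{\omega_*}(t_*)]/f(t_*)^2$, which is positive because $t_*>u_{\omega_*}$.

### 4.2 Sharp bounds and the two initialization regimes

Let $\Pi_\eta(\kappa)$ be the supremum of $P(\nu)$ over all finitely supported spectra in $[1/\kappa,1]$.

**Theorem 5 (Worst-case price).** *Fix $\eta\ge0$. As $\kappa\to\infty$,*
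$$\Pi_\eta(\kappa)\sim\begin{cases}B(\eta)^{1/4}\,(\kappa/2)^{1/8}&\text{if }\eta\le\eta_*,\\[3pt] \widetilde B(\eta)^{1/4}\,(\kappa/2)^{1/4}&\text{if }\eta>\eta_* .\end{cases}$$

**Remark (Two special cases).** For zero initialization, $B(0)=\pi^{-1}\sqrt{3u_0-3/2}$, where $u_0\approx1.2564$ solves $e^u=1+2u$. Hence $\Pi_0(\kappa)\sim0.763\ldots\times\kappa^{1/8}$. For $s=1$, as in [1], $\widetilde B$ differs from $7\gamma-1$ by less than $10^{-5}$. At $\gamma=1$ the worst price is then about $(3\kappa)^{1/4}$.

The theorem has two halves. The first says that a spectrum on which every stopping time performs badly must carry little information.

**Proposition 6 (Bound for all spectra).** *As $\tau\to0$, uniformly over spectra with $\tau_\nu\le\tau$, we have $\langle\mu\rangle=O(\tau\log(1/\tau))$ and*
$$\langle\mu^2\rangle\le\begin{cases}(B(\eta)+o(1))\,\tau^{3/2}&\text{if }\eta\le\eta_*,\\ (\widetilde B(\eta)+o(1))\,\tau&\text{if }\eta>\eta_* .\end{cases}$$

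The second half is a construction. Let $\tau=2/\kappa$, and let $n<\kappa$ be an integer. Fix $\delta\in(0,1/2)$ and a continuous function $\chi$ with values in $[0,1]$ and support in $[\delta,1-\delta]$. Set
$$\nu=(1-\alpha)\delta_{1/\kappa}+\nu_{\rm s}+\nu_{\rm d},\qquad \nu_{\rm d}=\kappa^{-7}\sum_{j=1}^n\delta_{j/n},\qquad \nu_{\rm s}=\begin{cases}\dfrac{\tau^{3/2}}n\displaystyle\sum_{j<n}(\chi\varrho)(j/n)\,\delta_{j/n}&\text{if }\eta\le\eta_*,\\ \widetilde B(\eta)\,\tau\,\delta_1&\text{if }\eta>\eta_*,\end{cases} \tag{12}$$
where $\alpha$ is the total mass of $\nu_{\rm s}+\nu_{\rm d}$. The part $\nu_{\rm s}$ carries almost all the information. The dilute part $\nu_{\rm d}$ only ensures that the spectrum has no large gaps.

**Proposition 7 (Hard spectra).** *Let $\kappa\to\infty$ and $n\to\infty$ along any sequence, with $n/\sqrt\kappa\to\infty$ if $\eta\le\eta_*$. Then the spectra (12) satisfy $\tau_\nu\le(1+o(1))\,2/\kappa$.*

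These propositions are proved in Appendices D and E.

*Proof of Theorem 5.* Let $\eta\le\eta_*$ and $\varepsilon>0$. By Proposition 6 there is $\tau_0>0$ such that $P^4=\tau_{\rm IT}^2/\tau_\nu^2\le(B+\varepsilon)\tau_\nu^{-1/2}$ whenever $\tau_\nu\le\tau_0$. For all other spectra, $P^2\le2/\tau_0$. Corollary 3 gives $\tau_\nu\ge2/\kappa$, and the upper bound follows.

For the spectra (12), $\langle\mu^2\rangle\sim\tau^{3/2}\int\chi\mu^2\varrho\,d\mu$. The lower bound follows from $P^4\ge\langle\mu^2\rangle/\tau_\nu^2$ and Proposition 7, on letting $\chi$ increase to $1$.

The case $\eta>\eta_*$ is the same, with $\widetilde B\tau$ in place of $B\tau^{3/2}$. ∎

**Remark (Origin of the exponent).** The following sketch may help in reading the proofs. Near the peak, $r$ behaves like $1/(w^2+x^2)$, where $x$ is the distance to the peak and $w$ is the width of the resonance. For a local density $\rho$, the edge relations force $\langle r^2\rangle\asymp1$, that is, $w^3\asymp\rho$. Then $\tau\asymp\rho/w\asymp\rho^{2/3}$, whereas $\tau_{\rm IT}\asymp\rho^{1/2}$. Taking $\tau\asymp1/\kappa$ gives $P\asymp\kappa^{1/8}$. To obtain the exact constant, one must also show that no arrangement of atoms at scale $w$ holds more mass than a uniform density. We prove this with a maximum principle (Lemma 13).

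### 4.3 The role of the number of blocks

Let $\Pi_\eta(\kappa,K)$ be the worst price over spectra in $[1/\kappa,1]$ with at most $K$ atoms.

**Corollary 8 (Few blocks).** *If $\eta<\eta_*$, then $\Pi_\eta(\kappa,K)\asymp\min(K^{1/4},\kappa^{1/8})$ for all $K,\kappa\ge1$. If $\eta>\eta_*$, there is $K_0=K_0(\eta)$ such that $\Pi_\eta(\kappa,K_0)\asymp\kappa^{1/4}$.*

A polynomial loss does not require a finely tuned spectrum. For a continuous law and $s=0$, we take (9)–(10) as the definition of $\tau(t)$.

**Proposition 9 (Power laws).** *Let $s=0$, fix $0<a<2$, and let $\nu$ have density proportional to $\mu^{-1-a}$ on $[1/\kappa,1]$. With the definition above, as $\kappa\to\infty$,*
$$P(\nu)\asymp\kappa^{\min\{a/12,\ (2-a)/4\}} .$$

The exponent reaches $1/8$ at $a=3/2$. Singular values with density proportional to $\lambda^{-3/2}$, the shape simulated in [1], correspond to $a=1/4$. For that shape the exponent is only $1/48$.

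### 4.4 Beyond gradient flow

The polynomial loss disappears if the filter is changed, even when the teacher is still read from the top eigenvalue of $A+A^\top$.

**Theorem 10 (Best filter).** *Given a spectrum $\nu$, let $c_\nu>0$ solve $c_\nu^2\langle\mu^2\rangle(3+2c_\nu\langle\mu\rangle)=1$, and set*
$$A=YX^\top(I+c_\nu\Sigma)^{-1/2}.$$
*The outlier threshold of $A+A^\top$ is at most $3^{1/4}\theta_{\rm IT}$. No smaller constant holds for all spectra, even if an arbitrary positive filter may be chosen for each spectrum.*

The number $c_\nu$ depends on the inputs only. The last three results are proved in Appendix F.

## 5 Conclusion and Extensions

In the worst case, early stopping lowers the cost of anisotropy for outlier detection from $\kappa^{1/2}$ to $\kappa^{1/4}$. With a small initialization it lowers the cost to $\kappa^{1/8}$, and no choice of stopping time improves these rates.

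Our lower bounds concern an eigenvalue above the upper edge of $S_t$, which is the criterion used in [1]. They do not exclude outliers inside spectral gaps, or other statistics of the weights. Indeed, for $s=0$ the matrices $A_t$ and $\Sigma$ determine the sufficient statistic $YX^\top$. We have not treated the singular values of $A_t$, the case $\gamma<1$, or the crossover in which $\eta-\eta_*$ tends to zero as $\kappa$ grows.

## Appendix A. Proof of Proposition 1

**Below the threshold.** We use a conditioned second moment, as in [15]. Under the null, the likelihood ratios of two teachers $v,v'$ have inner product $\exp[M\theta^2(v\cdot v')(v^\top\Sigma v')]$. Let $Q=(qI+\Sigma/q)/2$, where $q^4=\langle\mu^2\rangle$. The inequality $ab\le(a+b)^2/4$ gives
$$(v\cdot v')(v^\top\Sigma v')\le(v^\top Qv')^2 .$$
Moreover $\|Qv\|^2\to\tau_{\rm IT}/2$ in probability. We condition the prior on $2\|Qv\|^2\le\tau_{\rm IT}+\varepsilon$, which changes it by $o(1)$ in total variation.

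The even moments of $\sqrt N v_1'$ are at most those of a standard Gaussian. The second moment of the likelihood ratio is therefore at most
$$(1+o(1))\,[1-\gamma\theta^2(\tau_{\rm IT}+\varepsilon)]^{-1/2}.$$
This is finite for $\theta<\theta_{\rm IT}$ and small $\varepsilon$. The alternative is then contiguous to the null, which rules out a consistent test.

**Above the threshold.** Consider $\gamma\theta(YX^\top+XY^\top)-\gamma\theta^2(\Sigma+\langle\mu\rangle I)$ in the eigenbasis of $\Sigma$. Let $\mathbf B$ be the $N\times N$ matrix with block values $\mathbf B_{jl}=\gamma\theta^2(\mu_j+\mu_l)$. Up to $o(1)$ in norm, our matrix is the sum of $\mathbf B\odot vv^\top-\operatorname{diag}(\mathbf B\mathbf 1/N)$ and Gaussian noise with variance profile $\mathbf B/N$.

By [10, Theorem 2.1], or [11, Theorem 2.12 and Corollary 2.3], such a matrix has an outlier exactly when the top eigenvalue of $(\sqrt{\alpha_j\alpha_l}\,\mathbf B_{jl})_{j,l\le K}$ exceeds one. This matrix has rank at most two, and its top eigenvalue is $\gamma\theta^2\tau_{\rm IT}$. ∎

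## Appendix B. The edge relations

### B.1 Proof of Proposition 2

We first recall a standard property of the edge. On $(L_+,\infty)$ each $m_j(z)$ is positive and decreasing, and the Dyson equation gives $\alpha_j\sigma_{jj}m_j(z)<z$. So the edge values are finite and positive.

Differentiating the Dyson equation shows that the positive matrix $(m_j(z)^2\sigma_{jl}\alpha_l)$ has spectral radius below one for $z>L_+$. At $L_+$ the radius equals one, since otherwise the implicit function theorem would continue $m$ as a real analytic function across $L_+$. As $R=\langle m\rangle^2$, we conclude that
$$\text{the kernel } r_j\sigma_{jl}r_l \text{ on } L^2(\nu) \text{ has top eigenvalue } R. \tag{13}$$

Expanding the square in (2) gives
$$\sigma_{jl}=k_j+k_l-4\omega(1-\beta)^2+2\omega d_jd_l .$$
Since $\langle dm\rangle=0$, the Dyson equation says that $1/m+\langle m\rangle k$ is constant. This is the first part of (5), and the second part restates (3).

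Let $\Gamma=2\zeta-4\omega(1-\beta)^2$, so that $\Delta=3-\Gamma R$ and $\sigma_{jl}=\Gamma-1/r_j-1/r_l+2\omega d_jd_l$. Some atom has $f\le\beta$. At that atom $\zeta>k>4\omega(1-\beta)^2$, so $\Gamma>0$ and $\Delta<3$.

By (13), the quadratic form of $R\cdot\mathrm{Id}-r\sigma r$ is nonnegative and has a null vector. On $x+\xi$, with $x\in\mathbb R$ and $\langle\xi\rangle=0$, it equals
$$R\Delta x^2+2(\Delta-2)x\langle r\xi\rangle-\Gamma\langle r\xi\rangle^2+R\langle\xi^2\rangle-2\omega\langle dr\xi\rangle^2 .$$
Hence $\Delta\ge0$. If $\Delta=0$, nonnegativity forces $\langle r\xi\rangle=0$, and (6)–(7) hold trivially. If $\Delta>0$, the minimum over $x$ is
$$R\langle\xi^2\rangle-\frac{4-\Delta}{R\Delta}\langle r\xi\rangle^2-2\omega\langle dr\xi\rangle^2 .$$
This proves (6), with equality for some $\xi\ne0$. Applying Cauchy–Schwarz to that $\xi$ gives (7).

Taking $\xi=r-R$ in (6) gives $(4-\Delta)\operatorname{Var}r\le\Delta R^2$, and hence $\langle r^2\rangle\le4R^2$. Testing (13) on the indicator of one atom gives the second bound in (8). Finally, (13) implies $R\le\sigma_{\max}\langle r^2\rangle\le\sigma_{\max}r_{\max}R$. Thus $\zeta\le k_{\max}+\sigma_{\max}\le8\omega+3$. ∎

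### B.2 Proof of Corollary 3

Apart from the bound on $\zeta$, the proof above applies with $\omega=0$, $t=1$, $f=\varphi$ and $g=\varphi^2/\mu$. It gives $(4-\Delta)\operatorname{Var}r=\Delta R^2$.

Here $\zeta r=1+y$ and $\Delta=1-2\langle y\rangle$. Substitution gives (9), and (5) becomes (10). The left side of (9) is strictly decreasing in $\zeta$, so the solution is unique. From (9), (10) and Cauchy–Schwarz we also get
$$\langle y\rangle\le\tfrac12,\qquad \tfrac14\le\langle y^2\rangle\le\tfrac13,\qquad y_{\max}\ge\tfrac12,\qquad \langle\mu y\rangle\le\tau_\varphi\le4\langle\mu y\rangle . \tag{14}$$

For $\varphi=1$ we have $\tau_{\rm LS}=4R$ and $\zeta=(1+1/y_{\max})/\mu_{\min}$. Therefore
$$\frac{\tau_{\rm LS}}{4\mu_{\min}}=\frac{(1+\langle y\rangle)\,y_{\max}}{1+y_{\max}} .$$
This is at most $3/2$. Since $\langle y\rangle y_{\max}\ge1/4$, it is at least $(y_{\max}+1/4)/(1+y_{\max})\ge1/2$.

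As $t\to\infty$ with $\nu$ fixed, $t\sigma_{jl}\to1/\mu_j+1/\mu_l$. The edge solution for the profile $t\sigma$ is $m/\sqrt t$. It is bounded above because $\alpha_jm_j^2\sigma_{jj}\le1$, and bounded below because $m_j\ge1/L_+\ge1/(2\sqrt{\sigma_{\max}})$. Every limit point satisfies the Dyson equation and (13) for the limiting profile. These are the only properties used to derive (9)–(10), so $\tau(t)\to\tau_{\rm LS}$. ∎

## Appendix C. The noise peak

*Proof of Lemma 4.* Let $e_1(u)=(e^u-1)/u$, so that $e_1'\ge1/2$. Differentiation gives
$$H_\omega'(u)=2e^{-u}(1+e^{-u})\,(E(u)-\omega),\qquad E(u)=\frac{\tanh(u/2)}{2u}\,(2-e_1(u)).$$
On $(0,u_0)$ both factors of $E$ are positive and decreasing. So $E$ falls from $1/4$ to $0$ with $E'<0$ on $(0,u_0]$, and it is negative beyond $u_0$. This gives the shape of $H_\omega$, with $u_\omega=E^{-1}(\omega)$.

By the envelope theorem, $\Lambda_\omega'=(2-f(u_\omega))^2-8$. We have $\Lambda_0=g(u_0)\in(0.40,0.41)$. At $\omega=E(0.9)\approx0.0887$ we have $h_\omega<0.57<8\omega$. Hence $\omega_*$ exists, $\omega_*<0.09$, and $u_\omega\in(0.9,u_0]$ for $\omega\le\omega_*$.

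On this range of $u$, the derivative of $uE(u)$ has the sign of $(2-e_1)/\sinh u-e_1'$, which is less than $0.38-0.5$. So $\omega u_\omega=u_\omega E(u_\omega)$ has a positive derivative in $\omega$. ∎

**Local form of $r$.** For $\omega\le\omega_*$, write $x=\log(u/u_\omega)$ and $\bar x=\min(|x|,1)$. Lemma 4 and compactness give, uniformly in $\omega$,
$$h_\omega-H_\omega(u)\asymp\bar x^2,\qquad h_\omega-H_\omega(u)=b_\omega x^2+O(|x|^3).$$
Also $h_\omega-4\omega\ge h_\omega/2\ge0.2$.

The function $k-H_\omega-2\omega\beta f$ is a constant of size $O(\beta)$, and $|f(u)-f(u_\omega)|\le\bar x$. From now on we set $z=\zeta-k(u_\omega)$. Then (5) gives
$$1/r=z+h_\omega-H_\omega(u)+O(\beta\bar x),\qquad \zeta=h_\omega+z+O(\beta). \tag{15}$$

**Resonance scales.** Given $\tau$ and $\mu_0$ with $\omega=\omega(\mu_0)<\omega_*$, define a width $w$ and a mass $\mathcal M$ by
$$b_\omega w^2=\frac{\tau}{2V_\omega\,\mu_0\,g(u_\omega)},\qquad \mathcal M=2V_\omega b_\omega^2w^4 . \tag{16}$$
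They satisfy
$$\frac{f(u_\omega)^2\mathcal M}{b_\omega w^2}=T(\mu_0)\,\tau,\qquad \frac{\mathcal M}{\pi w}=\tau^{3/2}\mu_0\varrho(\mu_0). \tag{17}$$

## Appendix D. Proof of Proposition 6

Throughout this appendix $\tau_\nu\le\tau$. At time $t$ we write $\epsilon=t\tau$ and $\ell=\epsilon\log(1/\epsilon)$. By (5), $G\le\epsilon$ and $\beta^2R\le\epsilon$.

### D.1 A priori estimates

Since $r\ge1/\zeta$, (8) gives $\langle f^2\rangle\le(8\omega+3)\epsilon$. Taking $t=1/\mu$ yields
$$\nu([\mu,1])\le C\tau/\mu\qquad(0<\mu\le1).$$
Integrating this tail gives $\langle\mu\rangle\le C\tau\log(1/\tau)$, which is the first claim. In the same way, $\langle f\rangle\le\langle\min(t\mu,1)\rangle\le C\ell$ for small $\epsilon$.

If $\omega\le\omega_*$, then $\zeta\le4$ and $R\ge1/4$. Hence $\beta\le2\sqrt\epsilon$ and $\sup|k-H_\omega|\le C\sqrt\epsilon$.

**Lemma 11.** *Suppose that $\omega\le\omega_*$, that $\epsilon$ is small, and that $\zeta\ge h_\omega-0.1$. Let $r_0=1/(\zeta-k(0))$. Then $0<r_0\le10$, $|r-r_0|\le Cfr$, and*
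$$\beta=O(\ell),\qquad R=\frac1{\zeta-4\omega}+O(\ell),\qquad \Delta=\frac{\zeta-8\omega}{\zeta-4\omega}+O(\ell),\qquad \zeta-8\omega\le C(\epsilon\, r_{\max}+\ell).$$

*Proof.* We have $\zeta\ge4\omega+0.1$ and $k\le4\omega+f$. So $0<r_0\le10$, and $r\le20$ wherever $f\le1/20$. Elsewhere $fr\le20f^2r$. It follows that
$$\langle fr\rangle\le20(\langle f\rangle+G)\le C\ell,$$
which bounds $\beta$.

Next, $|r-r_0|=r_0r\,|k-k(0)|\le Cfr$. Averaging gives the formula for $R$, and the formula for $\Delta$ follows. Finally,
$$\operatorname{Var}r\le\langle(r-r_0)^2\rangle\le C\langle f^2r^2\rangle,\qquad \langle d^2r^2\rangle\le\langle f^2r^2\rangle+4\beta^2R^2, \tag{18}$$
and $\langle f^2r^2\rangle\le\epsilon\, r_{\max}$. The last claim now follows from (7). ∎

**Lemma 12.** *There are $c,C$ with the following property. Suppose that $\omega<\omega_*$, that $\epsilon/\Lambda_\omega\le w^2\le c\Lambda_\omega$, and that some atom has $|x|\le w$. Then Lemma 11 applies, $|z|\le Cw^2$, and*
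$$\nu(|x|\le w)\le C\epsilon w^2 .$$

*Proof.* The assumptions give $\epsilon\le c\Lambda_\omega^2$ and $\epsilon\le w^2$. Positivity of $r$ at the given atom shows that $\zeta\ge h_\omega-Cw^2-C\sqrt\epsilon$. For small $c$, Lemma 11 therefore applies, and $\beta\le C\ell\le w$.

Using (15) at the same atom, we get $z\ge-Cw^2$. Thus $\zeta-8\omega\ge\Lambda_\omega-Cw^2-C\ell$. Both $w^2$ and $\ell$ are small multiples of $\Lambda_\omega$, so the last claim of Lemma 11 gives
$$1/r_{\max}\le C\epsilon/\Lambda_\omega\le Cw^2 .$$
By (15), $1/r\ge z-C\beta^2$ on every atom. Hence $z\le Cw^2$.

On the window $|x|\le w$ we now have $r\ge1/(Cw^2)$, and $f$ is bounded below. The mass bound follows from $G\le\epsilon$. ∎

### D.2 The ends of the resonant range

Let $\mu_c=\eta_*/\eta\in(0,\infty]$ and $\bar\mu=\min(1,\mu_c)$. At the resonant time of $\mu\le\bar\mu$, Lemma 4 gives $\epsilon\asymp\tau/\mu$ and $\Lambda_\omega\asymp1-\mu/\mu_c$. We cover intervals by windows with $w^2=\epsilon/\Lambda_\omega$, and apply Lemma 12 to each at the resonant time of its centre. For small $\tau$ and fixed small $\delta>0$, this gives three bounds.

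- For $C\tau\le\mu\le\bar\mu/4$, we have $\nu([\mu,2\mu])\le C(\tau/\mu)^{3/2}$.
- If $\mu_c>1$, we have $\nu([1-\delta,1])\le C\delta\tau^{3/2}$.
- If $\mu_c\le1$ and $\tau^{1/3}\le q\le\mu_c/4$, we have $\nu([\mu_c-2q,\mu_c-q])\le C\tau^{3/2}q^{1/2}$. Here $w\asymp\sqrt{\tau/q}\le q$, and $O(q/w)$ windows suffice.

If $\mu_c\le1$, one more window, centred at $\mu_c-\tau^{1/3}$ with $w=C\tau^{1/3}$, covers $[\mu_c-\tau^{1/3},\mu_c]$. Its mass is $O(\tau^{5/3})$. Eigenvalues below $C\tau$ contribute $O(\tau^2)$ to $\langle\mu^2\rangle$.

Summing over dyadic scales, we obtain
$$\int_{(0,\delta]\cup[\bar\mu-\delta,\bar\mu]}\mu^2\,d\nu\le(C\sqrt\delta+o(1))\,\tau^{3/2}, \tag{19}$$
where $C$ does not depend on $\delta$.

### D.3 An extremal property of Lebesgue measure

In the rest of this appendix and in Appendix E, $y$ is a real variable.

**Lemma 13.** *Let $\lambda$ be a positive measure on $\mathbb R$ with $\int(1+y^2)^{-1}d\lambda<\infty$. For $p$ in the upper half-plane, set*
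$$F(p)=\int\frac{d\lambda(y)}{|p-y|^2},\qquad J(p)=\int\frac{d\lambda(y)}{|p-y|^4}.$$
*Suppose that $J\ge1/2$ wherever $F>1$. Then, for $L\ge8$ and an absolute constant $C$,*
$$\lambda([-L,L])\le\frac{2L}{\pi}\,(1+CL^{-1/3}).$$

The measure $dy/\pi$ satisfies the hypothesis, so the factor $1/\pi$ is optimal.

*Proof.* Assume $\lambda\ne0$, and write $q=\operatorname{Im}p$. The function $F$ decreases strictly to zero as $q$ increases. By continuity, $J\ge1/2$ also holds on $\{F=1\}$.

Since $J\le F/q^2$, the set $\{F=1\}$ lies in $\{q^2\le2\}$. Hence $\Omega=\{F<1\}$ contains $\{q\ge2\}$. In particular, $\lambda$ gives mass at most $5$ to every interval of length two. It follows that $qF$ is bounded on $\Omega$.

The function $qF$ is harmonic, since it is a Poisson integral. Therefore
$$\Phi=(qF)^2-1+\operatorname{Re}\int\frac{d\lambda(y)}{(p-y)^2}=(qF)^2-1+F-2q^2J$$
is subharmonic, and it is bounded above on $\Omega$.

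At boundary points of $\Omega$ with $q>0$, we have $\Phi=q^2(1-2J)\le0$. Inside $\Omega$ we have $\Phi\le q^2$, so $\limsup\Phi\le0$ at real boundary points. Apply the maximum principle to $\Phi-\varepsilon\log|p+i|$, and let $\varepsilon\to0$. This gives $\Phi\le0$ on $\Omega$.

Consequently $(qF)^2\le1+F$ on $\Omega$, which implies $qF\le1+1/q$ for $q\ge2$. Take $q=L^{1/3}$ and integrate over $|\operatorname{Re}p|\le L+L^{2/3}$. We get
$$2\arctan(L^{1/3})\,\lambda([-L,L])\le2(L+L^{2/3})(1+L^{-1/3}). \qquad∎$$

### D.4 The sharp local density

Take any sequence of spectra with $\tau_{\nu_n}\le\tau_n\to0$, and points $\mu_n\to\mu_0\in(0,\bar\mu)$. Let $w_n$ and $\mathcal M_n$ be the scales (16) at $\mu_n$. Let $\lambda_n$ be the image of $\nu_n/\mathcal M_n$ under $y=\log(\mu/\mu_n)/w_n$.

By Lemma 12, $\limsup_n\lambda_n([y-1,y+1])\le C$, with $C$ independent of $y$. We may therefore pass to a subsequence with a vague limit $\lambda$, whose mass on unit intervals is bounded. We claim that $\lambda$ satisfies the hypothesis of Lemma 13.

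Fix $p=y_0+iq$ with $F(p)>1$. Work at the resonant time of $\mu_ne^{y_0w_n}$, so that $x=w_n(y-y_0)$. In the limits below, $\omega$ stands for $\omega(\mu_0)$.

Since $\lambda\ne0$, there are atoms with $x=O(w_n)$. Lemma 12, applied with a large multiple of $w_n$, gives $z=O(w_n^2)$. Lemma 11 then gives
$$\beta=o(w_n),\qquad R\to R_\omega,\qquad \Delta\to\Delta_\omega>0 .$$
Along a further subsequence, $z/(b_\omega w_n^2)$ tends to a real number $z_\infty$. Put $\tilde r=b_\omega w_n^2r$. By (15),
$$1/\tilde r=z_\infty+(y-y_0)^2+o(1) \tag{20}$$
uniformly over atoms with bounded $y$. For every fixed $L$, (17) gives
$$1\ge G/\epsilon\ge(1+o(1))\int_{|y-y_0|<L}\tilde r\,d\lambda_n .$$
If $z_\infty\le q^2$, this would imply $F(p)\le1$. Hence $z_\infty>q^2$.

For large $L$, (15) gives $1/r\ge cL^2w_n^2$ outside the window $|y-y_0|\le L$. Since $G\le\epsilon=O(w_n^2)$, that region contributes $O(L^{-2})$ to both $\langle f^2r^2\rangle$ and $\langle(r-r_0)^2\rangle$.

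Inside the window, $r\to\infty$ and $f\to f(u_\omega)$. By (16) and (20), the integral of $r^2$ over the window is at most $2V_\omega J(p)+o(1)$. Using (18) and letting $L\to\infty$, we find
$$\limsup\operatorname{Var}r\le2V_\omega J(p),\qquad \limsup\langle d^2r^2\rangle\le2V_\omega f(u_\omega)^2J(p).$$
By the definition of $V_\omega$, inequality (7) becomes $\Delta_\omega R_\omega^2\le2J(p)\Delta_\omega R_\omega^2$ in the limit. Thus $J(p)\ge1/2$, as claimed.

The sequence was arbitrary. Lemma 13 and (17) therefore give, for fixed $L\ge8$ and uniformly for $\mu_0$ in compact subsets of $(0,\bar\mu)$,
$$\nu\big(|\log(\mu/\mu_0)|\le Lw\big)\le(1+CL^{-1/3}+o(1))\;2Lw\;\tau^{3/2}\mu_0\varrho(\mu_0).$$
Cover $[\delta,\bar\mu-\delta]$ by adjacent windows of this form and sum. Then add (19), and let $L\to\infty$ and $\delta\to0$. The result is
$$\int_{(0,\bar\mu]}\mu^2\,d\nu\le\Big(\int_0^{\bar\mu}\mu^2\varrho\,d\mu+o(1)\Big)\tau^{3/2}. \tag{21}$$
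If $\eta\le\eta_*$, then $\bar\mu=1$ and the proof is complete.

### D.5 Directions that cannot resonate

Let $\eta>\eta_*$, and work at $t_*=T(\mu_c)$. Then $\omega=\omega_*$ and $h_\omega=8\omega_*$.

Suppose that $\zeta\ge8\omega_*+\delta$ for a fixed $\delta>0$. For small $\tau$ we would have $r\le2/\delta$, and Lemma 11 would give $\delta\le C(\epsilon/\delta+\ell)\to0$. Hence $\zeta\le8\omega_*+o(1)$.

For $\mu\in[\mu_c,1]$ we have $H_{\omega_*}(t_*\mu)\ge H_{\omega_*}(t_*)$. Concavity gives $f(t_*\mu)\ge\mu f(t_*)$. Therefore
$$t_*\tau\ge G\ge\frac{f(t_*)^2}{8\omega_*-H_{\omega_*}(t_*)+o(1)}\int_{[\mu_c,1]}\mu^2\,d\nu .$$
So this integral is at most $(\widetilde B+o(1))\tau$. By (21), the rest of the spectrum contributes $O(\tau^{3/2})$. ∎

## Appendix E. Proof of Proposition 7

Recall that $\tau=2/\kappa$. It suffices to prove $\tau(t)\le(1+o(1))\tau$ along sequences of times that converge in $[0,\infty]$, and we may pass to subsequences freely.

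The subscript $\rm b$ refers to the bulk atom $1/\kappa$. We split $G=G_{\rm b}+G_{\rm s}+G_{\rm d}$ according to (12). Note that $\alpha=O(\tau^{3/2})$ if $\eta\le\eta_*$, and $\alpha=O(\tau)$ otherwise.

### E.1 Estimates valid at all times

By (8) and Cauchy–Schwarz, the atoms other than $1/\kappa$ contribute at most $2R\sqrt\alpha$ to $R$. Hence
$$r_{\rm b}\sim R,\qquad \beta\le f_{\rm b}+2\sqrt\alpha,\qquad \beta\sqrt R\le\sqrt{G_{\rm b}}+o(\sqrt G).$$
The second bound in (8) gives
$$1/r_{\rm b}\ge(1-o(1))\,[4\omega(1-f_{\rm b})^2+2g_{\rm b}]. \tag{22}$$
Since $f_{\rm b}^2/g_{\rm b}=t/\kappa$, we get $G_{\rm b}\le f_{\rm b}^2r_{\rm b}\le(1+o(1))\,t\tau/4$.

By concavity, $f\le\kappa f_{\rm b}$ on every atom. The mass of $\nu_{\rm d}$ is at most $\kappa^{-6}$, so $G_{\rm d}\le\kappa^2f_{\rm b}^2\cdot2R\kappa^{-3}=o(t\tau)$.

Now (5) gives $\sqrt{t\,\tau(t)}\le(1+o(1))\sqrt G+\sqrt{G_{\rm b}}$. It is therefore enough to prove one of the following statements:

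1. $G_{\rm s}=o(t\tau)$;
2. $G_{\rm b}=o(t\tau)$ and $G_{\rm s}\le(1+o(1))\,t\tau$.

### E.2 Late and early times

**The case $t\to\infty$.** Fix $\mu'\in(0,\delta)$, and choose atoms $\mu''$ of $\nu_{\rm d}$ that tend to $\mu'$. We have $\zeta>k(t\mu'')$, and the first term of $k$ is nonincreasing in $u$. On the support of $\nu_{\rm s}$ this gives
$$t/r\ge tg(t\mu'')-tg(t\mu)\ge1/\mu'-1/\delta-o(1).$$
Since $\mu'$ is arbitrary, $r=o(t)$ there. The mass of $\nu_{\rm s}$ is $O(\tau)$, so statement 1 holds.

**The case $t\to0$.** Here $f\le t$. If $\eta>0$, then (22) gives $1/r\ge1/r_{\rm b}-1\to\infty$, so $G_{\rm s}=O(t^2\tau)$.

If $\eta=0$, the atom at $1$ gives $\zeta>g(t)$. Since $g'(0)=1$, we have $1/r\ge\delta t/2$ on the support of $\nu_{\rm s}$, so $G_{\rm s}=O(t\tau^{3/2})$. Statement 1 holds in both cases.

### E.3 Times of order one

Let $t\to t_0\in(0,\infty)$ and $\omega_0=\eta/t_0$. Then $\beta\to0$, and $k\to H_{\omega_0}$ uniformly. We use (22) in the identity $\zeta=1/r_{\rm b}+k_{\rm b}$, and we use positivity of $r$ on the atoms of $\nu_{\rm d}$. Together these give
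$$\liminf\zeta\ge\bar\zeta(t_0):=\max\Big\{8\omega_0,\ \max_{[0,t_0]}H_{\omega_0}\Big\}>4\omega_0 .$$
Thus $r_{\rm b}$ is bounded, and $G_{\rm b}=O(\kappa^{-2})=o(t\tau)$. It remains to bound $G_{\rm s}$.

**Large initialization ($\eta>\eta_*$).** Since $\nu_{\rm s}=\widetilde B\tau\delta_1$, statement 2 follows once we show that
$$\Psi(t):=\frac{t\,[\bar\zeta(t)-H_{\eta/t}(t)]}{f(t)^2}\ge\widetilde B\qquad\text{for all }t>0 .$$
For $t\le t_*$, the bound $\bar\zeta\ge8\eta/t$ gives
$$\Psi(t)\ge\eta\Big(\frac4{f(t)^2}+\frac4{f(t)}-1\Big)-1 .$$
The right side is decreasing in $t$ and equals $\widetilde B$ at $t_*$.

For $t\ge t_*$, let $\omega=\eta/t\le\omega_*$ and $u=u_\omega$. Then $u<t$, because $\omega u\le\eta_*<\eta$. Hence $\bar\zeta=h_\omega$, and in particular $\Psi(t_*)=\widetilde B$. The envelope theorem gives $\frac{d}{dt}(t\,h_{\eta/t})=g(u)$, from which
$$\frac{e^tf(t)^3}{t}\,\Psi'(t)=g(u)\,(e_1(t)-2)+2\omega\,[\,2(1+e^{-t})-(1+e^{-u})^2\,].$$
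Regard the right side as a function of $t$, with $u$ and $\omega$ held fixed. It vanishes at $t=u$, because $\omega=E(u)$. For $t\ge u>0.9$, its derivative is
$$g(u)e_1'(t)-4\omega e^{-t}\ge0.39/2-4(0.09)(0.41)>0 .$$
So $\Psi'>0$ on $(t_*,\infty)$, as required.

**Small initialization ($\eta\le\eta_*$).** If $H_{\omega_0}(t_0\mu)<\bar\zeta(t_0)$ on all of $[\delta,1-\delta]$, then $r$ is bounded there and $G_{\rm s}=O(\tau^{3/2})$.

Otherwise equality holds at some $\mu_0\in[\delta,1-\delta]$. Then $t_0\mu_0$ is an interior maximum of $H_{\omega_0}$, with height at least $8\omega_0$. By Lemma 4, $t_0=T(\mu_0)$. Also $\omega_0<\omega_*$, because $\eta\mu_0<\eta_*$. For large $\kappa$ we can therefore write $t=T(\mu_\kappa)$ with $\mu_\kappa\to\mu_0$.

Let $w$ and $\mathcal M$ be the scales (16) at $\mu_\kappa$. Let $\lambda_\kappa$ be the image of $\nu_{\rm s}/\mathcal M$ under $y=\log(\mu/\mu_\kappa)/w$. The grid spacing $1/n$ is $o(w)$. By (17), $\lambda_\kappa$ converges vaguely to $\chi_0\,dy/\pi$, where $\chi_0=\chi(\mu_0)$. Its mass on unit intervals is uniformly bounded.

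We have $\beta=O(\tau^{3/4})=o(w)$. Put $\tilde r=b_\omega w^2r$ and $z_\kappa=z/(b_\omega w^2)$. By (15),
$$1/\tilde r=z_\kappa+y^2+o(1)\ \text{ for bounded }y,\qquad 1/\tilde r\ge z_\kappa+cy^2-o(1)\ \text{ on the support of }\lambda_\kappa .$$
Since $\nu_{\rm d}$ has atoms with $y=o(1)$, we may assume that $z_\kappa\to z_\infty\in[0,\infty]$. By (17), for every large $L$,
$$\frac{G_{\rm s}}{t\tau}\le(1+o(1))\int_{-L}^L\tilde r\,d\lambda_\kappa+\frac CL . \tag{23}$$
If $z_\infty=\infty$, the integral tends to zero and we are done.

Otherwise $\zeta\to h_{\omega_0}$. Since $R\sim r_{\rm b}$, it follows that $R\to R_{\omega_0}$ and $\Delta\to\Delta_{\omega_0}$. Let $\mathbf 1_L$ be the indicator of $|y|\le L$, and set $U=\langle r^2\mathbf 1_L\rangle\le4R^2$. We apply (6) to $\xi=r\mathbf 1_L-\langle r\mathbf 1_L\rangle$. Because $\langle r\mathbf 1_L\rangle\le2R\sqrt\alpha\to0$,
$$\langle r\xi\rangle=U+o(1),\qquad \langle dr\xi\rangle=f(u_{\omega_0})U+o(1),\qquad \langle\xi^2\rangle=U+o(1).$$
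Hence $\limsup U\le V_{\omega_0}$. By (16), this implies
$$\limsup\int_{-L}^L\tilde r^2\,d\lambda_\kappa\le\tfrac12 . \tag{24}$$

If $\chi_0=0$, then (24) and Cauchy–Schwarz show that the integral in (23) tends to zero. If $\chi_0>0$, passing to the limit in (24) and letting $L\to\infty$ gives
$$\frac{\chi_0}{\pi}\int\frac{dy}{(z_\infty+y^2)^2}=\frac{\chi_0}{2z_\infty^{3/2}}\le\frac12 .$$
In particular $z_\infty>0$, and (23) yields
$$\limsup\frac{G_{\rm s}}{t\tau}\le\frac{\chi_0}{\sqrt{z_\infty}}\le\chi_0^{2/3}\le1 .$$
Statement 2 holds in every case. ∎

## Appendix F. Blocks, power laws and filters

### F.1 Proof of Corollary 8

Let $\eta<\eta_*$ and $\tau=\tau_\nu$. Then $\Lambda_{\omega(\mu)}\asymp1$ on $(0,1]$. For an atom $\mu_j\ge C\tau$, apply Lemma 12 at time $T(\mu_j)$ with $w^2=\epsilon/\Lambda_\omega$. It gives $\alpha_j\mu_j^2\le C\tau^2$. For smaller atoms this bound is immediate. Hence
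$$\tau_{\rm IT}\le2\langle\mu^2\rangle^{1/2}\le C\sqrt K\,\tau,$$
so $P\le CK^{1/4}$. The other upper bounds follow from Theorem 5, together with $P\le\sqrt\kappa$ for bounded $\kappa$.

For the lower bound, fix $\chi\not\equiv0$. By Proposition 7 there is $c>0$ such that $\liminf P/\kappa^{1/8}\ge2c$ along every admissible sequence of spectra (12).

It follows that there is an integer $j\ge2$ such that $n=\lceil j\sqrt\kappa\,\rceil$ gives $P\ge c\kappa^{1/8}$ for all $\kappa\ge j^4$. Indeed, one failure for each $j$ would form an admissible sequence that violates the previous bound.

We apply this with $\kappa$ replaced by $\min\{\kappa,(K/2j)^2\}$. When that number is below $j^4$, the bound $P\ge1$ suffices. For $\eta>\eta_*$, the same argument works with $n=j$. ∎

### F.2 Proof of Proposition 9

We have $\tau_{\rm IT}\asymp\langle\mu^2\rangle^{1/2}\asymp\kappa^{-a/2}$. Equation (9) has a unique solution, since $\langle y^2\rangle\to\infty$ as $\zeta\downarrow\max g$. The function $y$ does not change when $g$ is rescaled, so we take $g=g(t\mu)$. By (14), it remains to prove
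$$\sup_t\,\langle\mu y\rangle\asymp\kappa^{-\min(1,\,2a/3)} .$$

**Upper bound.** Let $\mu_t$ maximize $g(t\mu)$ on $[1/\kappa,1]$. Put $x=\log(\mu/\mu_t)$ and $\rho=(\kappa\mu_t)^{-a}\le1$.

The derivative of $\log g$ with respect to $\log u$ is $2/e_1(u)-1$, which is decreasing. So $\log g$ is concave in $\log u$, with a nondegenerate maximum. This gives
$$1/y\ge g_{\max}/g-1\ge c\min(x^2,1).$$
On $|x|\le1$, the density of $x$ is at most $C\rho$. We use Cauchy–Schwarz and $\langle y^2\rangle\le1/3$ on $|x|\le\rho^{1/3}$, and the bound $y\le C/x^2$ on $\rho^{1/3}<|x|\le1$. The integral of $y$ over $|x|\le1$ is then at most $C\rho^{2/3}$. Therefore
$$\langle\mu y\rangle\le C\mu_t(\kappa\mu_t)^{-2a/3}+C\langle\mu\rangle\le C\kappa^{-\min(1,\,2a/3)} .$$
Here we used $\langle\mu\rangle=O(1/\kappa)$ for $a>1$, and $\langle\mu\rangle=O(\kappa^{-a}\log\kappa)$ for $a\le1$.

**Lower bound.** By (14), $\zeta\le3g_{\max}\le3$. At $t=\kappa$ this gives $\mu y\ge f^2/(3t)\ge c/\kappa$.

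Now take $t=u_0$, so that $\mu_t=1$ and $\rho=\kappa^{-a}$. Let $z=1/y_{\max}\le2$. On $|x|\le1$ we have $1/y\le C(z+x^2)$. The bound $\langle y^2\rangle\le1/3$ then forces $z\ge c\rho^{2/3}$.

On $|x|>1$ we have $y\le C\mu$, so this region contributes $o(1)$ to $\langle y^2\rangle$. For large $\kappa$, the region $|x|\le1$ thus contributes at least $1/5$. Since $y\ge zy^2$, we conclude that $\langle\mu y\rangle\ge z/(5e)\ge c\kappa^{-2a/3}$. ∎

### F.3 Proof of Theorem 10

The stated matrix corresponds to the filter $\varphi=\mu/\sqrt{1+c_\nu\mu}$, for which $g=\mu/(1+c_\nu\mu)$. The choice $\zeta=1/c_\nu$ gives $y=c_\nu\mu$. It solves (9) by the definition of $c_\nu$.

Apply Jensen's inequality in (10) to the convex function $y\sqrt{1+y}$. This gives
$$\sqrt{c_\nu\tau_\varphi}\ge\langle y^2\rangle^{1/2}+\langle y\rangle=c_\nu\tau_{\rm IT}.$$
Using (9) once more,
$$\frac{\tau_\varphi}{\tau_{\rm IT}}\ge\langle y\rangle+(3+2\langle y\rangle)^{-1/2}\ge3^{-1/2},$$
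which is the first claim.

For an arbitrary positive filter, (10), (14) and Cauchy–Schwarz give
$$\sqrt{\tau_\varphi}\le\big(\langle\mu^2\rangle/3\big)^{1/4}+2\langle\mu\rangle^{1/2}.$$
Put mass $1/\kappa$ at $\mu=1$ and the remaining mass at $1/\kappa$. Then $\langle\mu\rangle=o(\langle\mu^2\rangle^{1/2})$ as $\kappa\to\infty$. Hence $\tau_\varphi\le(3^{-1/2}+o(1))\,\tau_{\rm IT}$, uniformly in $\varphi$. ∎
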